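# A Short Proof of the Convergence of AdamW

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the nonconvex convergence theorem for AdamW of Zhou, Xie, Lin and Yan [1, Theorem 2]. We treat the whole run as one vector. A single triangle inequality then shows that the lag caused by momentum is at most half as long as the update direction. This replaces the variance recursion and the Lyapunov function, and probability enters only in the last step. The argument also allows larger step sizes, which lowers the complexity from $\mathcal O(c_\infty^{2.5}\epsilon^{-4})$ to $\mathcal O(c_\infty^{2}\epsilon^{-4})$, and it accounts for an initial regularization term omitted in [1].

Section 1 states the algorithm and the results. Section 2 compares the argument with earlier ones. Section 3 states the one auxiliary lemma, Section 4 derives the results from it, and Section 5 proves it. The entire proof of the theorem is in Sections 4.1 and 5.

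## 1 Details of AdamW and Main Results

### 1.1 Algorithm and Assumptions

Products $\odot$, quotients, powers and inequalities of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_v^2=\langle x,v\odot x\rangle$. Let $g_k$ be the stochastic gradient at $x_k$ on a minibatch of size $b$.

**Assumption 1.** The loss $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F_*=\inf F>-\infty$.

**Assumption 2.** We have $\|g_k\|_\infty\le c_\infty$. The noise $\zeta_k=g_k-\nabla F(x_k)$ has mean zero given the past, and $\mathbb E\|\zeta_k\|^2\le\sigma^2/b$.

Fix $x_0\in\mathbb R^d$, $\eta,\delta>0$ and $\beta_1,\beta_2\in(0,1]$. Starting from $m_0=g_0$ and any $0\le n_0\le c_\infty^2$, AdamW [2] iterates

$$
\begin{aligned}
m_k&=(1-\beta_1)m_{k-1}+\beta_1g_k, & n_k&=(1-\beta_2)n_{k-1}+\beta_2g_k^2 &&(k\ge1),\\
v_k&=\sqrt{n_k+\delta}, & x_{k+1}&=(1-\eta\lambda_k)x_k-\eta\, m_k/v_k &&(k\ge0).
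\end{aligned}
$$

We abbreviate

$$
\theta=1-\beta_1,\qquad c_1=\sqrt\delta,\qquad c_2=\sqrt{c_\infty^2+\delta},\qquad \kappa=\frac{c_2}{c_1},\qquad \mu=\frac{\beta_2c_\infty^2}{\delta}.
$$

The weight decay may follow any schedule with

$$
\lambda_0=\lambda,\qquad 0\le\lambda_{k+1}\le\lambda_k/\sqrt{1+\mu}. \tag{1}
$$

This includes the schedule $\lambda_k=\lambda(1-\mu)^k$ of [1], where $\mu<1$ is implicit, and it includes Adam ($\lambda=0$). As in [1], stationarity is measured on the dynamically regularized loss

$$
F_k(x)=F(x)+\frac{\lambda_k}{2}\|x\|_{v_k}^2,\qquad \nabla F_k(x)=\nabla F(x)+\lambda_kv_k\odot x. \tag{2}
$$

### 1.2 Convergence Results

**Theorem 1.** *Let Assumptions 1 and 2 and Eqn. (1) hold, and put $\Delta_0=\mathbb E F_0(x_0)-F_*$. Suppose that*

$$
\eta\le\frac{c_1}{2(L+\lambda c_1)},\qquad \theta\eta\le\frac{\beta_1c_1}{2L}, \tag{3}
$$

$$
\beta_1\le\frac{b\epsilon^2}{3\kappa\sigma^2},\qquad T\ge60\max\left(\frac{c_2\Delta_0}{\eta\epsilon^2},\ \frac{\kappa\sigma^2}{\beta_1b\epsilon^2}\right). \tag{4}
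$$

*Then*

$$
\begin{gathered}
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F_k(x_k)\|^2\le\epsilon^2,\qquad
\frac1T\sum_{k=0}^{T-1}\mathbb E\|v_k\odot(x_{k+1}-x_k)\|^2\le4\eta^2\epsilon^2,\\
\frac1T\sum_{k=0}^{T-1}\mathbb E\|m_k-\nabla F(x_k)\|^2\le3\epsilon^2.
\end{gathered} \tag{5}
$$

We compare this with the result derived in Appendix G.2 of the supplement to [1]. The two step-size bounds there are smaller than those in (3), by factors $\kappa$ and $\sqrt\kappa$. The bound on $\beta_1$ and the conclusions are the same, except that [1] has $8\epsilon^2$ in the last one. Our bound on $T$ has the larger numerical factor $60$ in place of $6$ and $3$, which does not affect the order of complexity (see also Remark 1).

For small $\epsilon$, the choices $\beta_1=b\epsilon^2/(3\kappa\sigma^2)$ and $\eta=\beta_1c_1/(2L)$ are admissible. They give the stochastic gradient complexity

$$
Tb=\mathcal O\left(\max\left(\frac{\kappa^2L\Delta_0\sigma^2}{\epsilon^4},\ \frac{\kappa^2\sigma^4}{b\epsilon^4}\right)\right). \tag{6}
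$$

The step size of [1] is $\sqrt\kappa$ times smaller. With it, Theorem 1 gives $\kappa^{2.5}$ in the first term, which is the factor written in [1] as $c_\infty^{2.5}/\delta^{1.25}$.

The remaining difference is that [1] uses $\Delta=F(x_0)-F_*$ instead of $\Delta_0$, because the display after its Eqn. (18) drops the regularizer at $x_0$. For $\lambda>0$, some dependence on $x_0$ is unavoidable. Translating the problem and $x_0$ together preserves $L,\sigma,c_\infty$ and $\Delta$, yet it makes $\|\nabla F_0(x_0)\|\ge\lambda c_1\|x_0\|-\|\nabla F(x_0)\|$ arbitrarily large. The next result confines this dependence to a lower-order term.

**Corollary 1.** *Let $W^2=(1+1/\mu)\lambda^2c_2^2\|x_0\|^2$. There is an absolute constant $C$ such that Theorem 1 also holds when its condition on $T$ is replaced by*

$$
T\ge C\max\left(\frac{c_2\Delta}{\eta\epsilon^2},\ \frac{\kappa\sigma^2}{\beta_1b\epsilon^2},\ \frac{\kappa W^2}{\epsilon^2}\right).
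$$

The new term has order $\epsilon^{-2}$. So for all sufficiently small $\epsilon$, Eqn. (6) holds with $\Delta$ itself, and the complexity claimed in [1] follows as printed. We do not revisit the other theorems of [1].

## 2 Discussion on the Proof Technique

The simplest earlier argument we know for a theorem of this form is that of Guo et al. [3], which has no weight decay. The analyses of AdamW in [1] and by Li, Dong and Lin [5] follow the same plan. Each proves a one-step descent inequality containing the error $e_k=m_k-\nabla F(x_k)$. Each then uses a variance recursion such as

$$
\mathbb E\|e_{k+1}\|^2\le\theta\,\mathbb E\|e_k\|^2+\frac{\theta^2L^2}{\beta_1}\mathbb E\|x_{k+1}-x_k\|^2+\frac{\beta_1^2\sigma^2}{b}, \tag{7}
$$

which [1] quotes from [4]. Proving (7) takes a conditional expectation and Young's inequality with a parameter tuned to $\beta_1$. Finally, the two inequalities are merged with a second tuned weight. In [1] this produces the Lyapunov function $F_k(x_k)+\frac{\eta}{2c_1\beta_1}\mathbb E\|e_k\|^2$.

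We need neither (7) nor the weighted merging. Write $e_k=z_k+r_k$, where $z_k$ is the averaged noise and $r_k$ is the lag of the averaged true gradient. Stack the lags into one vector $r$ and the steps $x_{k+1}-x_k$ into one vector $s$. Shifting a sequence in time does not increase its norm, so

$$
\|r\|\le\theta\|r\|+\theta L\|s\|.
$$

This inequality is linear and deterministic, and it is solved by moving one term to the left. The resulting bounds hold on every sample path, whatever $z$ is. The noise is then handled by computing the variance of a fixed linear combination of the $\zeta_k$, with no reference to the iterates. Since $z$ is arbitrary, the same lemma also gives Corollary 1. Moreover, the two-sided ratio estimate of [1, Lemma 1] reduces to the one-line fact $F_{k+1}\le F_k$.

The ingredients have precedents, and our contribution is their combination.

- The split into noise and lag appears in Cutkosky and Mehta [6] and in Liu, Gao and Yin [7]. The former control the lag by normalizing the steps, and the latter by a Lyapunov function involving all past steps.
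- Closing a feedback loop through norms of whole sequences is the small-gain idea of Zames [8], applied to optimization by Hu and Lessard [9] among others. For plain gradient descent, robustness to square-summable perturbations appears in [10, Lemma 1].
- The loss $F_k$ comes from [4] and [1]. Our Step 2 is the usual descent estimate, and expanding a square as in Step 3 is also done in [3] and [1].
- Keeping the weights $1/v_k$ until the end, which saves the factor $\sqrt\kappa$, is done in [5] for a different stationarity measure.

The simple proofs in [11] and [12] concern Adam and couple the two averaging parameters, so they do not give Theorem 1.

## 3 Auxiliary Lemma

From now on, a sequence written without its index denotes the stacked vector $a=(a_0,\dots,a_{T-1})$. Thus $\|a\|^2=\sum_{k<T}\|a_k\|^2$. The following lemma involves no randomness.

**Lemma 1.** *Let Assumption 1 and Eqn. (3) hold. Take any $z_k\in\mathbb R^d$, $v_k\in[c_1,c_2]^d$ and $\lambda_k\in[0,\lambda]$ with $\lambda_{k+1}v_{k+1}\le\lambda_kv_k$. Suppose that $p_0=\nabla F(x_0)$ and*

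$$
u_k=p_k+z_k+\lambda_kv_k\odot x_k,\qquad x_{k+1}=x_k-\eta\frac{u_k}{v_k},\qquad p_{k+1}=\theta p_k+\beta_1\nabla F(x_{k+1}). \tag{8}
$$

*With $F_k$ as in (2), put $h_k=\nabla F_k(x_k)$, $r_k=p_k-\nabla F(x_k)$ and $D=F_0(x_0)-F_*$. Then*

$$
\|r\|\le\frac12\|u\|,\qquad
\|h\|^2\le\frac{2c_2D}{\eta}+2\kappa\|z\|^2,\qquad
\|u\|^2\le\frac{8c_2D}{\eta}+11(1+\theta)\kappa\|z\|^2.
$$

Section 5 contains the proof.

## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 1

*Proof.* **Step 1. Reduction to Lemma 1.** Averaging preserves $0\le n_k\le c_\infty^2$, so $c_1\le v_k\le c_2$. Also $v_{k+1}^2\le v_k^2+\beta_2c_\infty^2\le(1+\mu)v_k^2$, so (1) gives $\lambda_{k+1}v_{k+1}\le\lambda_kv_k$. Define $p_k$ along the AdamW iterates as in Lemma 1, and set

$$
z_k=m_k-p_k=\theta^k\zeta_0+\beta_1\sum_{j=1}^k\theta^{k-j}\zeta_j.
$$

Then AdamW is exactly (8), and Lemma 1 applies to every sample path.

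**Step 2. Size of the noise.** The $\zeta_j$ are orthogonal in expectation, so $\mathbb E\|z_k\|^2\le\frac{\sigma^2}{b}\big(\theta^{2k}+\frac{\beta_1^2}{1-\theta^2}\big)$. Summing over $k$ gives

$$
\frac{(1+\theta)\kappa}{T}\,\mathbb E\|z\|^2\overset{①}{\le}\frac{\kappa\sigma^2}{\beta_1bT}+\frac{\kappa\beta_1\sigma^2}{b}\overset{②}{\le}\frac{21}{60}\epsilon^2, \tag{9}
$$

where ① uses $1-\theta^2=\beta_1(1+\theta)$ and ② uses (4). Condition (4) also gives $c_2\mathbb E D/(\eta T)\le\epsilon^2/60$. Hence Lemma 1 yields

$$
\frac{\mathbb E\|h\|^2}{T}\le\frac{2+2\cdot21}{60}\epsilon^2\le\epsilon^2,\qquad
\frac{\mathbb E\|u\|^2}{T}\le\frac{8+11\cdot21}{60}\epsilon^2\le4\epsilon^2,
$$

$$
\frac{\mathbb E\|z+r\|^2}{T}\le\frac{2\,\mathbb E\|z\|^2+\frac12\mathbb E\|u\|^2}{T}\le3\epsilon^2.
$$

These are the three bounds in (5), since $v_k\odot(x_{k+1}-x_k)=-\eta u_k$ and $m_k-\nabla F(x_k)=z_k+r_k$. □

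### 4.2 Proof of Corollary 1

*Proof.* Put $w_k=\lambda_kv_k\odot x_0$. By (1), $\sum_k\lambda_k^2\le(1+1/\mu)\lambda^2$, so $\|w\|\le W$. Since

$$
u_k=p_k+(z_k+w_k)+\lambda_kv_k\odot(x_k-x_0),
$$

Lemma 1 applies to the loss $F(x_0+\cdot)$ and the iterates $x_k-x_0$. This replaces $(z,h,D)$ by $(z+w,\,h-w,\,\Delta)$ and leaves $u$ and $r$ unchanged. By ① in (9) and Minkowski's inequality,

$$
(1+\theta)\kappa\,\mathbb E\|z+w\|^2\le\gamma T\epsilon^2,\qquad \gamma=\Big(\sqrt{1/3+1/C}+\sqrt{2/C}\Big)^2.
$$

Therefore $\mathbb E\|h\|^2$, $\mathbb E\|u\|^2$ and $\mathbb E\|z+r\|^2$, divided by $T\epsilon^2$, are respectively at most

$$
\Big(\sqrt{2/C+2\gamma}+\sqrt{1/C}\Big)^2,\qquad \frac8C+11\gamma,\qquad \frac23+\frac6C+\frac{11\gamma}{2}.
$$

These numbers depend only on $C$, and they tend to $2/3$, $11/3$ and $5/2$ as $C\to\infty$. For large $C$ they are below $1$, $4$ and $3$, as required. □

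## 5 Proof of the Auxiliary Lemma

*Proof.* On stacked vectors, define the inner product

$$
\langle a,a'\rangle_*=\sum_{k<T}\langle a_k,\,c_1a'_k/v_k\rangle,\qquad\text{so that}\qquad \|a\|_*^2\le\|a\|^2\le\kappa\|a\|_*^2.
$$

Let $U=\|u\|_*$, $A=c_1D/\eta$ and $\rho=\theta\eta L/(\beta_1c_1)$. By (3), $\rho\le\frac12$. Because $v_k\ge c_1$, the steps $s_k=-\eta u_k/v_k$ satisfy $\|s\|\le\eta U/c_1$.

**Step 1. The lag.** We have $r_0=0$ and $r_{k+1}=\theta\big(r_k+\nabla F(x_k)-\nabla F(x_{k+1})\big)$. The triangle inequality for stacked vectors gives $\|r\|\le\theta\|r\|+\theta L\|s\|$. Hence $\|r\|\le\rho U\le\frac12\|u\|$, which is the first claim. Since $u-h=z+r$, we also get

$$
\|u-h\|_*\le\|z\|+\rho U. \tag{10}
$$

**Step 2. Descent.** For each $k$,

$$
\begin{aligned}
F_{k+1}(x_{k+1})\overset{①}{\le}F_k(x_{k+1})
&\overset{②}{\le}F_k(x_k)+\langle h_k,s_k\rangle+\frac12\Big(\frac L{c_1}+\lambda\Big)\|s_k\|_{v_k}^2\\
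&\overset{③}{\le}F_k(x_k)-\eta\Big\langle h_k-\frac{u_k}{4},\frac{u_k}{v_k}\Big\rangle,
\end{aligned}
$$

where ① uses $\lambda_{k+1}v_{k+1}\le\lambda_kv_k$, ② uses the smoothness of $F$ and expands the quadratic regularizer, and ③ uses $\eta(L/c_1+\lambda)\le\frac12$. Summing over $k<T$ and using $F_T\ge F_*$ gives

$$
\langle h,u\rangle_*\le A+\tfrac14U^2. \tag{11}
$$

**Step 3. The gradient.** By (10), $\|u-h\|_*^2\le2\|z\|^2+\frac12U^2$. When this and (11) are substituted below, the terms in $U^2$ cancel:

$$
\|h\|_*^2=\|u-h\|_*^2+2\langle h,u\rangle_*-U^2\le2A+2\|z\|^2.
$$

Multiplying by $\kappa$ proves the second claim.

**Step 4. The steps.** Put $q=\frac34-\rho\ge\frac14$. Applying (10) and (11) to $U^2=\langle h,u\rangle_*+\langle u-h,u\rangle_*$ gives

$$
qU^2\le A+\|z\|U\le A+\frac q2U^2+\frac{\|z\|^2}{2q},\qquad\text{so}\qquad U^2\le8A+q^{-2}\|z\|^2.
$$

It remains to check that $q^{-2}\le11(1+\theta)$. The convex function $t\mapsto(\frac34-t)^{-2}$ lies below $11(1+t)$ at $t=0$ and $t=\frac12$, and hence at $t=\rho$. Moreover, $\rho=\theta(\rho+\eta L/c_1)\le\theta$ by (3). Multiplying the bound on $U^2$ by $\kappa$ proves the third claim. □

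**Remark 1.** Under the smaller step sizes of [1], the same argument recovers the factors $6$ and $3$ in $T$ whenever $\kappa\ge5/3$. In that setting $\eta(L/c_1+\lambda)\le\frac1{2\kappa}$ and $\rho\le\frac1{2\sqrt\kappa}$. So the coefficient $\frac14$ in (11) improves to $\frac1{4\kappa}$, and

$$
(\|z\|+\rho U)^2\le(1+\theta)\|z\|^2+\rho\Big(2\rho+\frac{\eta L}{c_1}\Big)U^2\le(1+\theta)\|z\|^2+\frac{3}{4\kappa}U^2.
$$

Step 3 then gives $\|h\|_*^2+\frac14U^2\le2A+(1+\theta)\|z\|^2$. Together with ① in (9), this is Eqn. (18) of the supplement to [1], with identical constants and with $\Delta_0$ in place of $\Delta$.
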